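# On the Sample Complexity and Hardness of Return Distribution Matching for Risk-Sensitive Imitation Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Imitating an expert in a high-stakes task means reproducing its attitude toward risk as well as its average performance. Return distribution matching does so by asking for a policy whose return distribution is within $\epsilon$ of the expert's in Wasserstein distance [1]. However, the expert may depend on its whole history. With $S$ states, $A$ actions and horizon $H$, the best known offline guarantee needs $\tilde O(SAH^6/\epsilon^3)$ demonstrations, and its dependence on $\epsilon$ was conjectured to be unimprovable. This paper disproves the conjecture and shows that the minimax sample complexity is $H^2/\epsilon^2+SH^2/\epsilon$, up to logarithmic factors in the second term. Our analysis expands the imitation error with a distributional policy gradient identity. We combine it with an adaptive categorical approximation to obtain a polynomial-time algorithm, categorical distributional cloning (CDC). Finally, we answer a second question of [1]: when the reward is unknown, no efficient algorithm exists, assuming one-way functions.

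## I. Introduction

Learning from demonstrations is widely used in robotics, driving and finance, where trial and error is expensive. Classical imitation learning seeks a policy whose expected return is close to the expert's [2], and its offline sample complexity is well understood [3], [4]. However, two policies with the same mean can carry very different *risks*. Risk-sensitive methods therefore also control a tail statistic such as the Conditional Value-at-Risk (CVaR) [5]. Policies that optimize such statistics generally depend on the history [6], so the expert can no longer be assumed Markov. In this paper, we study the *return distribution matching* problem of Lazzati and Metelli [1]:

$$\min_\pi\ W_1(\eta^\pi,\eta^E),\tag{1}$$

where $\eta^\pi$ and $\eta^E$ are the return distributions of the learner and the expert. An $\epsilon$-accurate solution matches the CVaR at every level $\alpha$ to within $\epsilon/\alpha$.

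For a known reward and unknown transitions, [1] applies behavior cloning to a state augmented with the rounded cumulative reward. It needs $\tilde O(SAH^6/\epsilon^3)$ demonstrations, and the authors conjecture that the extra factor $1/\epsilon$ relative to standard imitation cannot be removed. For an unknown reward and known transitions, they obtain a polynomial sample bound using an optimization oracle, and ask whether the oracle can be approximated efficiently. To our knowledge, both questions have remained open.

Our starting point is the distributional policy gradient of Yu, Xiao and Ying [7]. They express the derivative of a return distribution as a sum of local signed measures transported along the trajectory, and compute it on a categorical family. While they differentiate along an optimization step, we differentiate along the *sampling error* of a cloned policy. The signed measures then largely cancel, which is lost if one bounds the policy error separately at each state.

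We make the following contributions.

- In Section III, we develop a distributional policy gradient framework for imitating history-dependent experts. We show that a resampling policy (Algorithm 1) has a statistical error that does not grow with the number of states or actions, provided that it reads few demonstrations per episode (Theorem 2).
- In Section IV, we construct a categorical approximation that meets this condition and whose error does not accumulate at every step. The resulting algorithm needs $O(H^2\log(1/\delta)/\epsilon^2)+\tilde O(SH^2/\epsilon)$ demonstrations at confidence $1-\delta$ (Theorem 3). The first term equals the bound that [1] obtains with *known* transitions. Theorem 4 gives a matching lower bound on the expected error.
- In Section V, we show that matching the return distributions of all rewards at once is computationally hard under one-way functions, even with $S=A=2$ and error $H^{0.99}$ (Theorem 5).

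## II. Preliminaries

### A. Markov Decision Processes (MDPs)

Consider an MDP with $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, transition kernels $P_h(\cdot|s,a)$ and rewards $r_h(s,a)\in[0,1]$. Policies may be randomized and history-dependent. They may also keep a private memory, since conditioning on the observed history turns such a policy into a history-dependent one with the same trajectory law. We write $\eta^\pi$ for the law of the return $Z=\sum_{h=1}^H r_h(s_h,a_h)$.

### B. Return Distribution Matching

The learner knows $r$ and receives $N$ independent trajectories of an arbitrary expert policy. It does not know $P$ and cannot interact with the MDP before it outputs a policy $\hat\pi$. Its error is $W_1(\eta^{\hat\pi},\eta^E)$, where

$$W_1(\nu,\nu')=\int_0^H|F_\nu(t)-F_{\nu'}(t)|\,dt$$

and $F_\nu$ is the distribution function of $\nu$. This distance is at most $\mathbb E|X-X'|$ for any coupling of $X\sim\nu$ and $X'\sim\nu'$.

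### C. Parameters and Conventions

Fix a moment order $q\ge2$ and write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. For a sufficiently large absolute constant $C_0$, set

$$L=\lceil C_0\,q\log N\rceil,\qquad m=\lfloor N/(4L^6)\rfloor,\qquad k=L^5m.$$

For the upper bounds we assume $N\ge\max\{2,4SHL^6\}$, as smaller $N$ makes them trivial. Then $N/4\le2Lk\le N/2$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

We call an event *negligible* if its probability is at most $N^Ce^{-L/C}$. If $|X|\le N^C$ and $X$ vanishes outside a negligible event, then $X$ and all its conditional expectations have $L^q$ norm at most $N^{-3}$, once $C_0$ is large enough.

## III. A Distributional Policy Gradient Framework for Imitation

In this section, we work in a general *augmented MDP*, which Section IV will specify. It has finitely many states $x$ and actions $u$, an initial law $d_1$, and unknown kernels $\tilde P_h$. One state $\dagger$ is absorbing under every action. A random path $(x_1,u_1,\dots,x_{H+1})$ is *admissible* if $x_1\sim d_1$ and, given the path up to $u_h$, the next state has law $\tilde P_h(\cdot|x_h,u_h)$.

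The expert generates an admissible path. The learner observes independent copies of a finite-valued *record* $\xi$, which determines the expert's actions $u_h(\xi)$ but may determine its states only partially. For $x\ne\dagger$, the learner knows

$$\omega_h(x|\xi)=\mathbb P^E(x_h=x\mid\xi)\quad\text{and a bound}\quad b_h(x)\ge\max_\xi\omega_h(x|\xi).$$

Define

$$d_h(x)=\mathbb P^E(x_h=x),\qquad\bar\pi_h(u|x)=\mathbb P^E(u_h=u\mid x_h=x),\qquad c_h(x)=\frac{b_h(x)}{d_h(x)},$$

with $c_h(\dagger)=0$. We delete all states and state-action pairs of expert probability zero. The following policy never reaches them.

> **Algorithm 1: Resampling Policy**
>
> **Require:** A set $I$ of records.
>
> 1. At the start of each episode, put $I$ in a uniformly random order.
> 2. At step $h$ in a state $x\neq\dagger$, read the next unread record $\xi$ and accept it with probability $\omega_h(x|\xi)/b_h(x)$. Repeat until a record is accepted, and play its action $u_h(\xi)$.
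> 3. At $\dagger$, or if no unread record remains, play a fixed action.

Rejection sampling from logged data is also used for offline evaluation in bandits [8]. No record is read twice in an episode, because the actions within a record can be arbitrarily correlated.

For the analysis, the *stream* of $I$ is a random ordering of $I$ followed by infinitely many fresh records. Let $d_h^I$ be the law of $x_h$, given $I$, when Algorithm 1 reads this stream. The first part of the next lemma is the argument of Derman and Strauch [9]. Proofs are deferred to Appendix II.

**Lemma 1.** *The triple $(x_h,u_h,x_{h+1})$ has the same law under $\bar\pi$ as under the expert. Averaged over $I$, Algorithm 1 on the stream of $I$ follows $\bar\pi$. The number of records it reads at $(h,x)$, $x\ne\dagger$, is geometric with mean $c_h(x)$ and independent of the action and of the past.*

Thus $\mathbb E\,d_h^I=d_h$, and it remains to control the fluctuation of $d_h^I$. For $t>h$, let $\eta_{h,t}^x$ and $\eta_{h,t}^{(x,u)}$ be the laws of $x_t$ under $\bar\pi$, started at step $h$ from $x$ and from $(x,u)$, respectively.

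**Theorem 1 (Distributional Policy Gradient Identity).** *Every admissible path, with state laws $d_t^\pi$, satisfies*

$$d_t^\pi-d_t=\mathbb E^\pi\sum_{h<t}\Big(\eta_{h,t}^{(x_h,u_h)}-\eta_{h,t}^{x_h}\Big).\tag{2}$$

This is a measure-valued performance difference lemma [10]. Differentiating it at $\pi_\theta=\bar\pi$ gives $\nabla_\theta d_t=\mathbb E\sum_{h<t}\sum_u\nabla_\theta\pi_{\theta,h}(u|x_h)\,\eta_{h,t}^{(x_h,u)}$, which is the formula of [7] for the augmented MDP.

We will pair (2) with test functions $f=(f_1,\dots,f_{H+1})$, writing $\langle d,f\rangle=\sum_{h,x}d_h(x)f_h(x)$. Set

$$g_h(x,u)=\sum_{t>h}\big\langle\eta_{h,t}^{(x,u)}-\eta_{h,t}^x,\ f_t\big\rangle,\qquad v_h(x)=\sum_u\bar\pi_h(u|x)\,g_h(x,u)^2.$$

Note that $g_h(x,\cdot)$ has mean zero under $\bar\pi_h(\cdot|x)$ and vanishes at $x=\dagger$. We measure $f$ by the norm

$$\|f\|_*=\max\bigg\{\max_{h,x}\mathbb E^{\bar\pi}\Big[\sum_{t\ge h}|f_t(x_t)|\ \Big|\ x_h=x\Big],\ \Big\|\mathbb E^E\Big[\sum_t|f_t(x_t)|\ \Big|\ \xi\Big]\Big\|_2\bigg\}.$$

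**Corollary 1.** *If $\|f\|_*\le1$, then $|g_h|\le2$ and, for all $h,x$,*

$$\mathbb E^{\bar\pi}\Big[\sum_{t\ge h}v_t(x_t)\ \Big|\ x_h=x\Big]\le2,\qquad\Big\|\mathbb E^E\Big[\sum_tg_t(x_t,u_t)\ \Big|\ \xi\Big]\Big\|_2\le4.\tag{3}$$

The second bound is the cancellation that we need. It has no factor of $H$, even though the terms $g_t$ need not be martingale differences under the expert.

**Assumption 1.** The augmented MDP has at most $N^5$ states over all steps, and:

1. $\mathbb E^{\bar\pi}\big[\sum_{t\ge h}c_t(x_t)\mid x_h=x\big]\le6m$ for all $h,x$;
2. $\mathbb E^E\big[\sum_hc_h(x_h)\mid\xi\big]\le144Lm$ with probability at least $1-e^{-L}$.

**Theorem 2 (Accuracy of the Resampling Policy).** *Suppose Assumption 1 holds and $|I|=2Lk$. Then an episode reads more than $k$ records with probability at most $2^{-L}$. Moreover, whenever $\|f\|_*\le1$,*

$$\big\|\langle d^I-d,f\rangle\big\|_q\le C\big(\sqrt{q/N}+qH/N\big).$$

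In particular, the bound applies to every function of $x_{H+1}$ with values in $[-1,1]$.

## IV. Categorical Distributional Cloning with Minimax Guarantees

In this section, we build an augmented MDP that satisfies Assumption 1 and whose final state nearly determines the return. We describe it in Section IV-A, fit it to the data in Section IV-B, and obtain the minimax rate in Section IV-C.

### A. Categorical Approximation

Put $\bar r_h=\lfloor Nr_h\rfloor$, and call a cumulative sum $z\in\{0,\dots,NH\}$ of these rewards a *stock*. This grid changes the return by at most $H/N$, but it is too fine for demonstrations to share a stock. Projecting onto a coarser grid would incur a new error at every step. We instead add one random offset to the stock and keep it over many steps. Its scale doubles occasionally, when the path moves through regions with little data. Related posterior resampling under smoothing noise is used for continuous control in [11].

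The scales are indexed by *levels* $\ell=0,\dots,\ell_*$, where $\ell_*=\lceil\log_2(NH)\rceil<L$. Offsets are integers modulo $2NH+1$, and $|\zeta|$ denotes cyclic distance from zero. At level $\ell$, their law is

$$\phi_\ell(\zeta)\propto\exp(-|\zeta|/2^\ell).$$

A *cell* $B$ consists of a step $h$, a level $\ell$, a state $s$ and an interval of stocks $[i2^\ell,(i+1)2^\ell)$. Each cell is *open* or *closed* and has an exit probability $\lambda_B$, equal to 1 for closed cells.

**Definition 1 (Augmented MDP).** Start with level $\ell=0$ and carried stock $z=0$. Step $h$ proceeds as follows.

1. The path *arrives* in the cell containing $(h,\ell,s_h,z)$. If it is closed, increase $\ell$ by one and repeat.
2. If $h=1$, or $\ell$ differs from the level of $x_{h-1}$, set $y=z+\zeta$ with a fresh $\zeta\sim\phi_\ell$. The state is $x_h=(\ell_h,s_h,y_h)=(\ell,s_h,y)$.
3. An action $u_h=(z_h,a_h)$ consists of an original action $a_h$ and a stock $z_h$ such that $(h,\ell,s_h,z_h)$ lies in an open cell $B$. Play $a_h$, and set $z\leftarrow z_h+\bar r_h(s_h,a_h)$ and $y\leftarrow y+\bar r_h(s_h,a_h)$.
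4. Increase $\ell$ by one if $\tau_{h,\ell}\le\lambda_B$, where the $\tau_{h,\ell}$ are independent and uniform on $[0,1]$.

Arithmetic on $y$ is modulo $2NH+1$. If $\ell$ ever exceeds $\ell_*$, the path moves to $\dagger$. Otherwise, the final state is $x_{H+1}=(\ell,z)$.

The expert always takes $z_h$ to be its carried stock, and the resulting path is admissible. Its record is $\xi=(\ell_h,s_h,z_h,a_h)_{h\le H}$, with $\ell_h=\ell_*+1$ at $\dagger$. The learner obtains this record from a demonstration by drawing the variables $\tau_{h,\ell}$. The expert's levels do not depend on its offsets, so for $x=(\ell,s,y)$ we have

$$\omega_h(x|\xi)=\mathbf 1\{\ell_h=\ell,\ s_h=s\}\,\phi_\ell(y-z_h).\tag{4}$$

We let $b_h(x)$ be the maximum of $\phi_\ell(y-z)$ over all $z$ such that $(h,\ell,s,z)$ lies in an open cell.

### B. CDC Algorithm

We want the same probability mass to exit from each open cell. This mass depends on all earlier exit probabilities, and using fresh data for each step would lose a factor of $H$. Algorithm 2 avoids the loss by letting each decision depend only on the demonstrations that exit, as in Tukey's statistically equivalent blocks [12].

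> **Algorithm 2: CDC**
>
> **Require:** $N$ demonstrations, each equipped with its own variables $\tau_{h,\ell}$.
>
> *# Categorical approximation*
>
> 1. For $\ell=0,\dots,\ell_*$:
>    - Take a batch of $\mathrm{Poisson}(m)$ unused demonstrations from the first half of the data. If they run out, return any policy.
>    - For each cell $B$ of level $\ell$, in increasing order of $h$, find the members of the batch that arrive in $B$ under the rules fixed so far.
>    - If there are fewer than $L$, close $B$. Otherwise, open $B$ and let $\lambda_B$ be the $L$-th smallest of their values $\tau_{h,\ell}$.
>
> *# Distributional cloning*
>
> 2. Convert $2Lk$ demonstrations from the second half into a set $I$ of records.
> 3. Return the policy $\hat\pi$ that runs Algorithm 1 on $I$ in the augmented MDP.

There are $O(SH^2N)$ cells, so both training and running $\hat\pi$ take time polynomial in $S$, $H$ and $N$. Let $\mu(B)$ be the probability that a fresh expert path arrives in $B$.

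**Lemma 2.** *Outside a negligible event, the batches do not run out, every cell satisfies $\mu(B)\lambda_B\le2L/m$, and every open cell satisfies $\mu(B)\lambda_B\ge L/(2m)$.*

**Lemma 3.** *If the cells satisfy the bounds of Lemma 2, then Assumption 1 holds.*

To quantify the approximation, define for a final state $(\ell,z)$

$$\mathrm{val}=z/N,\qquad\mathrm{err}=\min\{H,\ 4L2^\ell/N\},$$

and set $\mathrm{val}=0$ and $\mathrm{err}=H$ at $\dagger$.

**Lemma 4 (Finite-Support Approximation).** *If the cells satisfy the bounds of Lemma 2, then $\mathbb E^E[\mathrm{err}]\le CL^9SH^2/N$. Under the expert and under $\bar\pi$, we have $|Z-\mathrm{val}|\le\mathrm{err}+H/N$ outside a negligible event.*

### C. Minimax Optimality of CDC

**Theorem 3 (CDC Guarantee).** *For every MDP, every expert, every $N\ge2$ and every $q\ge2$,*

$$\big\|W_1(\eta^{\hat\pi},\eta^E)\big\|_q\le C\Big(H\sqrt{\frac qN}+\frac{L^9SH^2}{N}\Big).\tag{5}$$

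*Consequently, for $\delta\le1/2$, CDC with $q=\max\{2,\log(1/\delta)\}$ has error at most $\epsilon$ with probability at least $1-\delta$ using*

$$N=O\Big(\frac{H^2\log(1/\delta)}{\epsilon^2}\Big)+\frac{SH^2}{\epsilon}\,\mathrm{polylog}\Big(\frac{SH}{\epsilon\delta}\Big)$$

*demonstrations.*

This disproves the conjecture of [1]. The next theorem shows that both terms of (5) are necessary. Its second term adapts the construction of [3] to a known reward.

**Theorem 4 (Lower Bound).** *Let $S\ge3$, $A\ge2$, $H\ge4$ and $N\ge1$. For every learner, there are an MDP and an expert such that*

$$\mathbb E\,W_1(\eta^{\hat\pi},\eta^E)\ge\frac1C\min\Big\{H,\ \frac H{\sqrt N}+\frac{SH^2}N\Big\}.$$

**Remark 1.** The first term is already needed to estimate $\eta^E$. The second is already needed to match the mean return of a deterministic Markov expert. Up to logarithms, reproducing the whole return distribution of an arbitrary expert therefore costs no more than these two simpler tasks.

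## V. Hardness with Unknown Rewards

When the reward is unknown, [1] proposes to minimize $\max_rW_1(\eta_r^{\hat\pi},\eta_r^E)$, where $r$ ranges over all rewards with values in $[0,1]$. It shows that polynomially many demonstrations give estimates $\hat\eta_r$ with $\max_rW_1(\hat\eta_r,\eta_r^E)\le\epsilon$. It then asks whether, for known transitions, one can efficiently approximate

$$\min_\pi\max_r\ W_1(\eta_r^\pi,\hat\eta_r).\tag{6}$$

A policy that solves (6) to within $\epsilon$ has imitation error at most $3\epsilon$, so the following theorem answers the question negatively. The proof uses locally checkable signatures, an idea from the hardness of private synthetic data [13].

**Theorem 5.** *Suppose one-way functions exist, and fix $\gamma\in(0,1)$. Consider randomized algorithms that receive $P$ and $\mathrm{poly}(H)$ demonstrations, run in time $\mathrm{poly}(H)$, and output a policy as a randomized circuit. No such algorithm achieves $\max_rW_1(\eta_r^{\hat\pi},\eta_r^E)\le H^{1-\gamma}$ with probability at least $1/2$ for all MDPs with $S=A=2$ and all experts.*

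## VI. Conclusions

We used the distributional policy gradient as a statistical tool and determined the minimax rate of offline return distribution matching up to logarithmic factors. The rate does not depend on the number of actions, and its leading term does not depend on the number of states. We also showed that the unknown-reward problem is computationally hard. Two directions remain. First, the logarithmic factor in (5) is large and should be reduced before CDC is used in practice. Second, it would be useful to extend the framework to vector-valued returns and to function approximation.

## Appendix I: Useful Concentration Inequalities

We use two standard inequalities. The first is Bernstein's inequality for U-statistics, which follows from their representation as averages of independent sums [14, Sec. 5].

**Proposition 1.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. and let $t\le n$. Let $U$ be the average of a kernel $G$ over all ordered $t$-tuples of distinct samples. If $|G|\le R$ and $\mathbb EG^2\le\sigma^2$, then with probability at least $1-2e^{-L}$,*

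$$|U-\mathbb EU|\le C\big(\sigma\sqrt{Lt/n}+RLt/n\big).$$

**Proposition 2 ([15, Theorem 4.1]).** *For martingale differences $\Delta_i$ and $q\ge2$,*

$$\Big\|\sum_i\Delta_i\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum_i\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\Big)^{1/2}\Big\|_q+Cq\,\big\|\max_i|\Delta_i|\big\|_q.$$

## Appendix II: Omitted Proofs

### A. Proofs in Section III

**Proof of Lemma 1.** If $x_h$ has law $d_h$ under $\bar\pi$, then the triple has law $d_h(x)\bar\pi_h(u|x)\tilde P_h(x'|x,u)$, as it does under the expert. The first claim follows by induction.

Without conditioning on $I$, the stream is i.i.d. Each record read at $(h,x)$ is accepted with action $u$ with probability

$$\frac{\mathbb E\big[\omega_h(x|\xi)\,\mathbf 1\{u_h(\xi)=u\}\big]}{b_h(x)}=\frac{\bar\pi_h(u|x)}{c_h(x)},$$

independently of the past. This proves the other claims. ∎

**Proof of Theorem 1.** Put $\eta_{t,t}^x=\delta_x$. By admissibility, $\mathbb E^\pi\eta_{h,t}^{(x_h,u_h)}=\mathbb E^\pi\eta_{h+1,t}^{x_{h+1}}$. Hence the right side of (2) telescopes to $\mathbb E^\pi\delta_{x_t}-\mathbb E\,\eta_{1,t}^{x_1}=d_t^\pi-d_t$. ∎

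**Proof of Corollary 1.** Let $V_h(x)=\mathbb E^{\bar\pi}[\sum_{t\ge h}f_t(x_t)\mid x_h=x]$, so that $|V_h|\le1$. The function $g_h(x,\cdot)$ is $\tilde P_hV_{h+1}(x,\cdot)$ minus its mean under $\bar\pi$. Thus $|g_h|\le2$.

Put $\chi_t=V_{t+1}(x_{t+1})-\tilde P_tV_{t+1}(x_t,u_t)$. Along every path,

$$\sum_{t=h}^{H+1}f_t(x_t)-V_h(x_h)=\sum_{t=h}^Hg_t(x_t,u_t)+\sum_{t=h}^H\chi_t.\tag{7}$$

Under $\bar\pi$ started from $x_h=x$, all terms on the right are centered and mutually orthogonal. The Markov property gives

$$\mathbb E^{\bar\pi}\Big(\sum_{t\ge h}f_t\Big)^2\le2\,\mathbb E^{\bar\pi}\sum_{t\ge h}|f_t|\ \mathbb E^{\bar\pi}\Big[\sum_{t'\ge t}|f_{t'}|\ \Big|\ x_t\Big]\le2.$$

Therefore $\sum_{t\ge h}\mathbb E^{\bar\pi}(g_t^2+\chi_t^2)\le2$, which proves the first bound in (3).

Under the expert, the $\chi_t$ remain martingale differences, and by Lemma 1 they have the same second moments as under $\bar\pi$. So $\|\sum_t\chi_t\|_2\le\sqrt2$. Now take $h=1$ in (7) and condition on $\xi$. The triangle inequality bounds the second quantity in (3) by $1+1+\sqrt2\le4$. ∎

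Before proving Theorem 2, we establish three supporting lemmas. Throughout, Assumption 1 holds and $f$ is fixed with $\|f\|_*\le1$.

For a set $J$ of records and $x\ne\dagger$, read the stream of $J$ from its beginning with the acceptance rule of $(h,x)$. Let $T$ be the position of the first accepted record and let $u$ be its action. With $T'=\min\{T,|J|+1\}$, define

$$\Gamma_h^J(x)=\mathbb E[g_h(x,u)\mid J],\qquad\theta_h^J(x)=\frac{\mathbb E[T'\mid J]}{c_h(x)},\qquad\beta_h^J(x)=\frac{\mathbb E[T'g_h(x,u)\mid J]}{c_h(x)}.$$

At $\dagger$, set $\Gamma=\beta=0$ and $\theta=1$. Also define

$$\kappa_h(x)=\frac{c_h(x)}{L^2m}\le1,\qquad w_h(x)=\sqrt{\kappa_h(x)v_h(x)}+\kappa_h(x).$$

We regard $\Gamma^J$ and $w$ as test functions that vanish at step $H+1$.

**Lemma 5.** *Let $k-1\le|J|<N$. Outside a negligible event, for all $h,x$,*

$$|\theta_h^J(x)-1|\le C\sqrt{\kappa_h(x)},\qquad|\Gamma_h^J(x)|+|\beta_h^J(x)|\le Cw_h(x).\tag{8}$$

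*Furthermore,*

$$\|w\|_*\le\frac C{\sqrt L},\qquad\Big\|\mathbb E^E\Big[\sum_h\sqrt{\kappa_h(x_h)}\,|g_h(x_h,u_h)|\ \Big|\ \xi\Big]\Big\|_2\le\frac C{\sqrt L}.\tag{9}$$

*Proof.* Fix $(h,x)$ with $x\ne\dagger$ and drop it from the notation. We have $1\le c\le6m$ and $\kappa\ge1/N$. Let $t=\lceil Lc\rceil$, so that $t\le2Lc\le|J|$ and $\mathbb P(T>t)\le e^{-L}$. By Markov's inequality, $\mathbb P(T>t\mid J)\le e^{-L/2}$ outside a negligible event. In that case, inserting the factor $\mathbf 1\{T\le t\}$ changes each of $\Gamma^J,\theta^J,\beta^J$ by at most $2Ne^{-L/2}\le\kappa$.

The three truncated quantities are U-statistics of order $t$. Their kernels are the corresponding expectations given the first $t$ records of the stream, and are bounded by $4L$. By Lemma 1, $T$ is independent of $u$ and $\mathbb ET^2\le2c^2$. Hence the kernels have second moments at most $v$, $2$ and $2v$, respectively. The first and third have mean zero, and the mean of the second is within $3Le^{-L}\le\kappa$ of 1. Since $L^2t/|J|\le4\kappa$, Proposition 1 and a union bound over $(h,x)$ give (8).

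For (9), the Cauchy–Schwarz inequality, (3) and Assumption 1(1) bound the first component of $\|w\|_*$ by $\sqrt{12}/L+6/L^2$. Next, let $K(\xi)=\mathbb E^E[\sum_h\kappa_h(x_h)\mid\xi]$. This is always at most $H$, and it is at most $144/L$ with probability at least $1-e^{-L}$. By Cauchy–Schwarz,

$$\mathbb E^E\Big[\sum_hw_h\ \Big|\ \xi\Big]\le\Big(K(\xi)\,\mathbb E^E\Big[\sum_hv_h\ \Big|\ \xi\Big]\Big)^{1/2}+K(\xi).$$

Lemma 1 and (3) give $\mathbb E^E\sum_hv_h=\mathbb E^E\sum_hg_h^2\le2$, so the right side has $L^2$ norm at most $C/\sqrt L$. Replacing $v_h$ by $g_h^2$ proves the last bound. ∎

The next lemma controls the first-order term of the error.

**Lemma 6.** *Let $k\le n=|I|<N$. Then $\|\langle d,\Gamma^I\rangle\|_q\le C(\sqrt{q/n}+qH/n)$.*

*Proof.* By Lemma 1, $\langle d,\Gamma^I\rangle$ has mean zero. Write $I=\{\xi_1,\dots,\xi_n\}$ and let $J_i$ be $I$ without its $i$-th record.

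The stream of $I$ is obtained by inserting $\xi_i$ into the stream of $J_i$ at a uniform position in $\{1,\dots,n\}$. The inserted record precedes the first accepted one with probability $\min\{T,n\}/n$. If it does and is accepted, it replaces the selected action. Hence

$$\Gamma_h^I(x)-\Gamma_h^{J_i}(x)=\frac{c_h(x)}n\cdot\frac{\omega_h(x|\xi_i)}{b_h(x)}\Big(\theta_h^{J_i}(x)\,g_h(x,u_h(\xi_i))-\beta_h^{J_i}(x)\Big).$$

Multiplying by $d_h(x)$ and summing gives $\langle d,\Gamma^I-\Gamma^{J_i}\rangle=\psi_i(\xi_i)/n$, where

$$\psi_i(\xi)=\mathbb E^E\Big[\sum_h\big(\theta_h^{J_i}(x_h)\,g_h(x_h,u_h)-\beta_h^{J_i}(x_h)\big)\ \Big|\ \xi\Big].$$

We always have $|\psi_i|\le4N^2$. When $J_i$ satisfies (8), we have $|\psi_i|\le CH$, and (3) and (9) show that $\psi_i$ has $L^2$ norm at most $C$ over a fresh $\xi$.

Let $\tilde\psi_i(\cdot)=\mathbb E[\psi_i(\cdot)\mid\xi_1,\dots,\xi_{i-1}]$. Let $p_i$ be the probability, under the same conditioning, that $J_i$ violates (8). Since $\Gamma^{J_i}$ does not depend on $\xi_i$, the $i$-th Doob martingale difference of $\langle d,\Gamma^I\rangle$ is

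$$\Delta_i=\big(\tilde\psi_i(\xi_i)-\mathbb E_\xi\tilde\psi_i(\xi)\big)/n.$$

Therefore

$$\mathbb E[\Delta_i^2\mid\xi_1,\dots,\xi_{i-1}]\le\frac{(C+4N^2p_i)^2}{n^2},\qquad|\Delta_i|\le\frac{CH+8N^2p_i}n.$$

By negligibility, $\|\max_ip_i\|_q\le N^{-2}$. Proposition 2 completes the proof. ∎

The last lemma shows that the remainder is another imitation error, with a new test function.

**Lemma 7.** *An episode reads more than $k$ records with probability at most $2^{-L}$. Let $|I|\ge2k$, and let $\mathbb E_J$ denote the average over all subsets $J\subset I$ of size $k$. Then*

$$\langle d^I-d,f\rangle=\langle d,\Gamma^I\rangle+\mathbb E_J\langle d^{I\setminus J}-d,\ \Gamma^J\rangle+X,\qquad\|X\|_q\le CN^{-3}.\tag{10}$$

*Proof.* By Lemma 1 and Assumption 1(1), after any number of reads the expected number of further reads is at most $6m$. So at least $12m$ further reads occur with conditional probability at most $1/2$. As $k\ge12mL$, the first claim follows.

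Given $I$, the resampling policy generates an admissible path. Theorem 1 therefore gives

$$\langle d^I-d,f\rangle=\sum_h\mathbb E[g_h(x_h,u_h)\mid I].$$

Fix $h$ and compare two experiments. In the first, run $h$ steps on the stream of $I$. In the second, draw $J$, run $h-1$ steps on the stream of $I\setminus J$, and run step $h$ on the stream of $J$.

A transcript lists the indices read, the acceptance decisions and the path. Consider a transcript with $t\le k$ reads. By symmetry, its index sequence has probability $(|I|-t)!/|I|!$ in both experiments, and all other factors in its probability also agree. Thus the two expectations of $g_h$ differ by at most four times the probability, given $I$, of more than $k$ reads.

In the second experiment, the expectation of $g_h$ is $\mathbb E_J\sum_xd_h^{I\setminus J}(x)\Gamma_h^J(x)$. The same comparison for a single search gives $|\mathbb E_J\Gamma_h^J(x)-\Gamma_h^I(x)|\le4\,\mathbb P(T>k\mid I)$. Both error events are negligible. Writing $d^{I\setminus J}=d+(d^{I\setminus J}-d)$ and summing over $h$ proves (10). ∎

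**Proof of Theorem 2.** The first claim is part of Lemma 7. For $|I|=jk$, define

$$\varepsilon_j=\sup_{\|f\|_*\le1}\big\|\langle d^I-d,f\rangle\big\|_q\le2(H+1).$$

We always have $\|\Gamma^J\|_*\le2H$, and Lemma 5 gives $\|\Gamma^J\|_*\le C/\sqrt L$ outside a negligible event. For $C_0$ large, the $L^q$ norm of $\|\Gamma^J\|_*$ is therefore at most $1/2$.

For a fixed index set $J$, the test function $\Gamma^J$ is independent of the records in $I\setminus J$. Conditioning on it gives $\|\langle d^{I\setminus J}-d,\Gamma^J\rangle\|_q\le\varepsilon_{j-1}/2$. For $L<j\le2L$ we have $jk\ge N/8$, so Lemmas 6 and 7 imply

$$\varepsilon_j\le C\big(\sqrt{q/N}+qH/N\big)+\varepsilon_{j-1}/2.$$

Iterating $L$ times proves the theorem, because $2^{-L}\varepsilon_L\le1/N$. ∎

### B. Proofs in Section IV

**Proof of Lemma 2.** The total batch size is Poisson with mean at most $Lm\le N/4$, so running out is negligible. We may thus assume an unlimited supply.

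Fix $\ell$ and condition on the rules at lower levels. The level-$\ell$ batch is a Poisson process on the space of trajectories and variables $\tau$, with intensity $m$ times their law. The *exit set* of a cell $B$ at step $h$ consists of the points that arrive in $B$ and have $\tau_{h,\ell}\le\lambda_B$. We process the cells in order and maintain the following property: given the batch inside the exit sets defined so far, it is still Poisson with the same intensity outside them.

The set of points that arrive in the next cell $B$ is determined by earlier decisions. It is disjoint from the earlier exit sets of level $\ell$, and it places no restriction on $\tau_{h,\ell}$. The values $\tau_{h,\ell}$ of the arriving points thus form a Poisson process on $[0,1]$ of rate $m\mu(B)$. The number $\lambda_B$ is its $L$-th arrival time, truncated at 1. The strong Markov property at this time preserves the stated property.

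It follows that $m\mu(B)\lambda_B=\min\{m\mu(B),G\}$ for a $\mathrm{Gamma}(L,1)$ variable $G$, and this equals $G$ when $B$ is open. By Chernoff's bound, $L/2\le G\le2L$ except with probability $2e^{-L/6}$. A union bound over the cells completes the proof. ∎

The next two proofs use three elementary facts about $\phi_\ell$. For stocks $z,z'$ in the same cell,

$$\phi_\ell(y-z)\le e\,\phi_\ell(y-z'),\qquad\max\phi_\ell\le2^{1-\ell},\qquad\phi_\ell\big(|\zeta|>L2^\ell\big)\le4e^{-L}.\tag{11}$$

The first is the triangle inequality. The second holds because at least $2^\ell$ offsets satisfy $|\zeta|\le2^{\ell-1}$. The third follows from the second by summing a geometric series.

**Proof of Lemma 3.** There are at most $(H+1)(LS(2NH+1)+1)\le N^5$ states.

Fix $x=(\ell,s,y)$, and let $\bar\lambda_h(x)$ be the probability under $\bar\pi$, given $x_h=x$, that item 4 of Definition 1 increases the level. Let $B^*$ be an open cell containing a stock that attains $b_h(x)$. Keeping only the contribution of $B^*$, we obtain from (4), (11) and Lemma 2 that

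$$d_h(x)\bar\lambda_h(x)\ge\mu(B^*)\lambda_{B^*}\frac{b_h(x)}e\ge\frac{L\,b_h(x)}{6m}.$$

Thus $c_h(x)\le(6m/L)\bar\lambda_h(x)$. The level increases at most $L$ times, which proves Assumption 1(1).

Next, let a record lie in the open cell $B_h$ at step $h$, with level $\ell$. By (11), $d_h(\ell,s_h,y)\ge\mu(B_h)\phi_\ell(y-z_h)/e$. Hence, for every $y$,

$$\phi_\ell(y-z_h)\,c_h(\ell,s_h,y)\le\frac{e\,2^{1-\ell}}{\mu(B_h)}.$$

Sum this over the at most $3L2^\ell$ values of $y$ with $|y-z_h|\le L2^\ell$. The remaining values contribute at most $6m\cdot4e^{-L}\le1$. Therefore

$$\mathbb E^E[c_h(x_h)\mid\xi]\le\frac{18L}{\mu(B_h)}\le36m\lambda_{B_h}.$$

Let $D\le L$ count the increases made by item 4, and let sums run over the steps before $\dagger$. Since $1-(1-1/e)\lambda\le e^{-\lambda/2}$, successive conditioning gives $\mathbb E^E\exp(\frac12\sum_h\lambda_{B_h}-D)\le1$. So $\sum_h\lambda_{B_h}\le4L$ with probability at least $1-e^{-L}$, which proves Assumption 1(2). ∎

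**Proof of Lemma 4.** Level $\ell$ has at most $3SH^2N2^{-\ell}$ cells. By Lemma 2, the expert exits this level with probability at most $6LSH^2N2^{-\ell}/m$. Since $2^{\ell_*}\ge NH$, every path satisfies

$$\mathrm{err}\le\frac{4L}N+\sum_{\ell=0}^{\ell_*}\frac{8L2^\ell}N\,\mathbf 1\{\text{the path exits level }\ell\}.$$

Thus $\mathbb E^E[\mathrm{err}]\le4L/N+48L^3SH^2/m\le CL^9SH^2/N$.

The second claim is immediate at $\dagger$. Otherwise, consider a maximal run of steps at a single level $\ell'$, ending at step $h$. Let $\zeta$ be the offset drawn at its start, and let $\zeta'=y_h-z_h$. During the run, $y$ changes only by the rewards actually collected. So, modulo $2NH+1$, the carried stock changes by the sum of these rewards plus $\zeta-\zeta'$.

At each fixed step $h$, the offset $y_h-z_h$ has law $\phi_{\ell_h}$ given $\ell_h$. This holds under the expert by (4), and under $\bar\pi$ by Lemma 1. By (11), except with probability $8He^{-L}$, every run has $|\zeta|,|\zeta'|\le L2^{\ell'}$.

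Each level has at most one run. Hence the final state $(\ell,z)$ has $z$ within cyclic distance $4L2^\ell$ of $\sum_h\bar r_h$. Both numbers lie in $[0,NH]$, so this is also their ordinary distance. Finally, $|Z-\sum_h\bar r_h/N|\le H/N$. ∎

**Proof of Theorem 3.** If $N<4SHL^6$, the right side of (5) exceeds $H$. Otherwise, the failure event of Lemma 2 contributes at most $N^{-3}$, so we condition on cells that satisfy its bounds. The records in $I$ are then i.i.d., and Theorem 2 applies by Lemma 3.

Let $\nu=d_{H+1}^I-d_{H+1}$. Compare each return with $\mathrm{val}$, using Lemma 4 for the expert and Lemmas 1 and 4 for the learner. This gives

$$W_1(\eta^{\hat\pi},\eta^E)\le\int_0^H\big|\langle\nu,\mathbf 1\{\mathrm{val}\le t\}\rangle\big|\,dt+|\langle\nu,\mathrm{err}\rangle|+2\,\mathbb E^E[\mathrm{err}]+\frac{2H}N+X.$$

Here $X$ accounts for running out of records and for the exceptional events of Lemma 4, so $\|X\|_q\le CN^{-3}$.

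By Theorem 2 and Minkowski's inequality, each of the first two terms has $L^q$ norm at most $CH(\sqrt{q/N}+qH/N)$. Lemma 4 bounds the third, and $q\le L$, which proves (5). By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-q}$. Solving for $N$ gives the sample bound. ∎

**Proof of Theorem 4.** We give one construction for each term.

For the first, let the reward be 1 for action 1 and 0 otherwise. The expert chooses action 1 with probability $\frac12\pm\Delta$, and action 2 otherwise, and then repeats its choice. Take $\Delta=1/(4\sqrt N)$. The two return distributions are at distance $2\Delta H$, and the KL divergence between the two laws of the data is at most $16N\Delta^2=1$. Under one of the two hypotheses, any test errs with probability at least $e^{-\mathrm{KL}}/4$ [16, Theorem 2.2]. So for one of the two experts, the expected error is at least $\Delta H/(4e)$.

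For the second, use one absorbing state with reward 0 and $S-1$ good states with reward 1, including $s_1$. Let $p=1/(N+S)$. Let $\rho$ give mass $p$ to each of $S-2$ *rare* good states, and the remaining mass to the other good state. Each pair $(h,s)$ has a correct action, drawn independently and uniformly from $\{1,2\}$. In a good state, the correct action leads to a state drawn from $\rho$, and every other action leads to absorption. The expert always acts correctly, so the learner's error is $H-\mathbb E^{\hat\pi}Z$.

Draw in advance the states $\tilde s_h\sim\rho$ that the learner visits unless it is absorbed. For $2\le h\le\lfloor H/2\rfloor$, consider the event that $\tilde s_h$ is rare and $(h,\tilde s_h)$ is absent from the data. These events are independent, and each has probability $(S-2)p(1-p)^N\ge(S-2)p/e$. So one of them occurs with probability at least $\min\{1,SH/N\}/C$.

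At the first such step, the correct action is independent of everything the learner has seen. The learner is therefore absorbed by the next step with probability at least $1/2$, and then loses at least $H/2$. Averaged over the correct actions, its expected error is at least $\min\{H,SH^2/N\}/C$. The larger of the two bounds proves the theorem. ∎

### C. Proofs in Section V

**Proof of Theorem 5.** One-way functions give a stateless signature scheme for which no polynomial-time adversary, given the verification key and a signing oracle, can sign a new message with non-negligible probability [17], [18]. Here negligibility has its usual cryptographic meaning.

Let $n$ be the security parameter and message length. Encode the verification circuit as a CNF formula with $n_1$ variables and $n_2$ clauses, both polynomial in $n$, where each clause has at most three literals on distinct variables. The first $n$ variables hold the message, and the others hold the signature and the wire values. A valid message-signature pair extends efficiently to a satisfying assignment, and every satisfying assignment contains such a pair.

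Let $R=(16n_1n_2)^{\lceil1/\gamma\rceil}$. The MDP has states and actions in $\{0,1\}$. After one initial step, it has $n_1$ phases of length $R$, so $H=Rn_1+1$. The state is drawn uniformly at the start of each phase and stays fixed during it, regardless of the actions. Define the *value* of a step to be its state in the first $n$ phases, and its action in later phases.

The expert reads the message from the first $n$ phases, signs it, and computes a satisfying assignment. It then plays the $i$-th variable throughout phase $i$, for each $i>n$.

Let $Y_i$ count the steps of phase $i$ with value 1. For a clause $Q$, let $Y_Q$ be the sum of $Y_i$ over its positive literals and of $R-Y_i$ over its negative literals. Each $Y_i$ and each $Y_Q$ is the return of a reward with values in $[0,1]$. Under the expert, $Y_i\in\{0,R\}$ and $Y_Q\ge R$. The expectations of a 1-Lipschitz function under two laws differ by at most their $W_1$ distance. So a policy with error at most $\epsilon=H^{1-\gamma}$ satisfies

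$$\mathbb E\min\{Y_i,R-Y_i\}\le\epsilon,\qquad\mathbb E(R-Y_Q)_+\le\epsilon.$$

Decode each variable by majority within its phase. If the decoded assignment violates $Q$, then $Y_Q=\sum_{i\in Q}\min\{Y_i,R-Y_i\}$, and hence

$$R\le(R-Y_Q)_++\sum_{i\in Q}\min\{Y_i,R-Y_i\}.$$

By Markov's inequality and a union bound, some clause is violated with probability at most $4n_2\epsilon/R\le8n_1n_2R^{-\gamma}\le1/2$.

Now suppose that an algorithm as in the theorem exists and uses $N=\mathrm{poly}(H)$ demonstrations. A forger requests signatures on $N$ uniform messages, builds the demonstrations, and runs the algorithm. It then simulates the resulting policy once and decodes. The decoded message is uniform and independent of the requested ones. The forger therefore signs a new message with probability at least $1/4-N2^{-n}$, a contradiction. ∎
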